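# Second-Order Minimization Method for Nonsmooth Functions with Subanalytic Approximations and Nonisolated Minimum Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton's method converges quadratically near a nondegenerate minimum of a function with a Lipschitz Hessian. Its nonsmooth analogue, which minimizes a maximum of quadratic functions, may have order only 3/2. We construct a method for functions with an arbitrary bounded upper or lower second-order coexhauster. A limit point of the method satisfies the second-order necessary condition whenever the remainder of the expansion is uniform near this point. The convergence is Q-quadratic if, in addition, the remainder is cubic, the function grows quadratically away from its set of minimum points, and the approximation at the limit point is subanalytic. The last condition holds for every finite coexhauster. The minimum points need not be isolated or form a manifold. Each iteration uses one coexhauster. The auxiliary problems must be solved globally and are nonconvex in general. The paper ends with examples in which the earlier Newton-type iterations are slower.

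**Keywords** Nonsmooth analysis · Coexhausters · Quadratic convergence · Nonisolated minima

**Mathematics Subject Classification** 49J52 · 90C30 · 65K05

## 1 Introduction

A minimization method usually replaces the increment of a function by a simpler expression. For smooth functions the quadratic Taylor polynomial leads to Newton's method. For nonsmooth functions the same role is played by the second-order coexhausters of Demyanov and Rubinov [1, 2], which approximate the increment by a min–max or a max–min of quadratic functions.

Abbasov [3] built a method for coexhausters that consist of one finite set with positive definite matrices. It minimizes the approximation and then performs an exact line search. His Theorem 4.1 states that limit points are stationary, provided that the level set is bounded, the coexhauster is Hausdorff continuous and the remainder is uniform. It gives no rate of convergence.

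Rates are known for related methods. The Newton methods for semi-infinite minimax problems in [4, 5] have order at least 3/2 under convexity assumptions. Anitescu [6] obtained superlinear convergence for nonlinear programs under quadratic growth at an isolated solution and the Mangasarian–Fromovitz condition. Gebken and Ulbrich [7], who use only one active piece per evaluation, reach every R-order below 3/2 with second-order models at an isolated minimum with quadratic growth. Quadratic rates have been obtained for smooth convex programs with finitely many constraints [8] and, over several steps, for finite maxima under regularity and strict complementarity [9, 10]. Global estimates for general approximations can be found in [11, 12].

Nonisolated minima are well understood in the smooth case. There quadratic growth forces the minimum points to form a manifold, and regularized Newton methods converge quadratically [13, 14]. The same rate is known for a smooth convex function plus a convex term that is kept exact in the subproblem [15]. For a min–max of smooth functions, however, quadratic growth is compatible with a highly singular set of minimum points.

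Our main result, Theorem 5.1, concerns a new method. It yields stationarity of limit points from the uniformity of the remainder alone, with no finiteness, convexity or continuity of the coexhauster. It yields the Q-quadratic rate under a cubic remainder, quadratic growth away from the set of minimum points, and subanalyticity of the approximation at the limit point. No constraint qualification, strict complementarity or regularity of this set is assumed. We know of no published quadratic rate in this generality. In the setting of [3], only the cubic remainder has to be added, and Example 5.1 shows that the method of [3] can then have order exactly 3/2. Throughout, the rate refers to evaluations of the coexhauster and of the function, not to arithmetic work.

The method combines two devices. It extrapolates optimal values of linearly perturbed approximations, which are more stable than their minimizers. It also steers the iterates so that they eventually lie in one affine subspace transversal to the set of minimum points.

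Several ingredients are borrowed. Regularization by a power of the norm is as in [16]. The choice of extrapolation weights is a weighted variant of regularized nonlinear acceleration [17]; see [18] for extrapolation in a smoothing parameter. Puiseux series were used to compute singular solutions in [19], and slicing solution sets by affine subspaces is standard in numerical algebraic geometry [20]. Our flatness test follows Reifenberg's notion [21].

## 2 Preliminary Information

Let $f:\mathbb R^n\to\mathbb R$ be continuous. A family $\widehat E(x)$ of compact subsets of $\mathbb R\times\mathbb R^n\times\mathbb R^{n\times n}$ is an upper second-order coexhauster of $f$ at $x$ if

$$f(x+\Delta)=f(x)+\phi_x(\Delta)+o_x(\Delta),\qquad \lim_{\alpha\downarrow0}\frac{o_x(\alpha\Delta)}{\alpha^2}=0\quad\forall\Delta\in\mathbb R^n,$$

where

$$\phi_x(\Delta)=\min_{C\in\widehat E(x)}\ \max_{[a,v,A]\in C}\Big(a+\langle v,\Delta\rangle+\tfrac12\langle A\Delta,\Delta\rangle\Big).$$

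Interchanging min and max defines a lower second-order coexhauster. We assume that a coexhauster of either kind is given at each point and that the union of its sets is bounded. Then $\phi_x$ is continuous and $\phi_x(0)=0$.

The closed ball of radius $\delta$ centered at the origin is denoted by $B_\delta$, and the coordinates of $u$ by $u^i$. "Subanalytic" always means globally subanalytic, and a function is subanalytic if its graph is. We use the following standard facts [22–24].

- **(S1)** Subanalytic sets include the semialgebraic sets and the graphs of real-analytic functions restricted to closed balls. They are stable under finite unions, complements, products and projections. Hence maxima, distances and limits formed from subanalytic data are subanalytic.
- **(S2)** A bounded subanalytic function on $(0,1)$ has a convergent expansion $\sum_{j\ge0}b_jt^{j/N}$ for small $t>0$, with some positive integer $N$.
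- **(S3)** Call a point of a subanalytic set $T$ *regular* if $T$ is a $C^2$ submanifold near this point. Regular points are dense in $T$.

Fix $\nu\in(0,1]$; the main case is $\nu=1$. For a point $x_*$ put

$$f_*=f(x_*),\qquad S=\{x: f(x)\le f_*\}.$$

We consider the following conditions, in which $\delta,L,m$ are positive constants.

- **(C1)** For all $x\in x_*+B_\delta$ and $\Delta\in B_\delta$ we have $|o_x(\Delta)|\le\omega(\|\Delta\|)\|\Delta\|^2$, where $\omega$ is nondecreasing and $\omega(t)\to0$ as $t\downarrow0$.
- **(C2)** Condition (C1) holds with $\omega(t)=Lt^\nu$.
- **(C3)** For all $x\in x_*+B_\delta$ we have $f(x)\ge f_*+m\operatorname{dist}(x,S)^2$.
- **(C4)** There is a continuous subanalytic function $\psi$ on $B_\delta$ such that $|f(x_*+u)-f_*-\psi(u)|\le L\|u\|^{2+\nu}$ on $B_\delta$.

Condition (C1) is the uniformity assumption of [3]. Condition (C4) holds if $f$ is subanalytic near $x_*$. Under (C2) it also holds if $\phi_{x_*}$ is subanalytic, in particular if $\widehat E(x_*)$ is a finite family of finite sets.

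Here are two classes of functions that satisfy (C2) and (C4).

1. Let $f(x)=\max_{s\in\Sigma}F(x,s)$, where $F$ is real-analytic and $\Sigma$ is compact and subanalytic. The Taylor coefficients of the functions $F(\cdot,s)$ give the coexhauster, and $\nu=1$.
2. Let $f=G\circ c$, where $G$ is locally Lipschitz and subanalytic, and $c$ has a locally $\nu$-Hölder second derivative. On the closed unit ball $U$ around $c(x)$, where $G$ has Lipschitz constant $\ell$, write $G(z)=\min_{w\in U}\max_{\|p\|\le\ell}(G(w)+\langle p,z-w\rangle)$. Substituting the quadratic Taylor polynomial of $c$ for $z$ gives the coexhauster. This class includes finite min–max functions and maximal eigenvalue functions.

## 3 Necessary Second-Order Extremum Condition

We call $x_*$ *stationary* if

$$\liminf_{\Delta\to0}\frac{\phi_{x_*}(\Delta)}{\|\Delta\|^2}\ge0.\tag{1}$$

**Theorem 3.1** *Let (C1) hold. If $x_*$ is a local minimum point of $f$, then it is stationary. If $\phi_{x_*}$ is convex, then (1) holds if and only if the origin minimizes $\phi_{x_*}$.*

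*Proof* By (C1), the lower limit in (1) does not change when $\phi_{x_*}(\Delta)$ is replaced by $f(x_*+\Delta)-f_*$. This proves the first claim. If $\phi_{x_*}$ is convex and $\phi_{x_*}(\Delta)<0$, then $\phi_{x_*}(t\Delta)\le t\phi_{x_*}(\Delta)$ for $t\in(0,1)$, so (1) fails. The converse is obvious. □

Thus (1) extends the necessary condition of [3] to arbitrary coexhausters.

## 4 Location of Minimum Points

The set $S$ need not be subanalytic. Nevertheless, it is well approximated by a subanalytic cone.

**Lemma 4.1** *Let (C3) and (C4) hold. Then there are a closed subanalytic cone $T$ and $\gamma>0$ such that*

$$\operatorname{dist}(x_*+u,S)=\operatorname{dist}(u,T)+O(\|u\|^{1+\gamma}),\qquad u\to0.\tag{2}$$

*Proof* Take a rational $\sigma\in(0,\nu)$ and let $S'=\{u\in B_\delta:\psi(u)\le\|u\|^{2+\sigma}\}$. This set is compact and subanalytic, and it contains the origin.

If $u$ is small and $x_*+u\in S$, then $u\in S'$ by (C4). If $u\in S'$ is small, then $m\operatorname{dist}(x_*+u,S)^2\le2\|u\|^{2+\sigma}$ by (C3) and (C4). The points of $S'$ and of $S-x_*$ nearest to any $u$ have norms at most $2\|u\|$. Therefore

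$$\operatorname{dist}(x_*+u,S)=\operatorname{dist}(u,S')+O(\|u\|^{1+\sigma/2}).$$

The functions $D_t(u)=\operatorname{dist}(u,t^{-1}S')$ are 1-Lipschitz and do not exceed $\|u\|$. By (S2) they converge pointwise as $t\downarrow0$, hence uniformly on bounded sets. The limit $D$ is positively homogeneous and subanalytic. Put $T=\{u:D(u)=0\}$.

Since $D$ is 1-Lipschitz, $D\le\operatorname{dist}(\cdot,T)$. Conversely, the points of $t^{-1}S'$ nearest to $u$ have a cluster point $p$, which satisfies $D(p)=0$ and $\|u-p\|=D(u)$. So $D=\operatorname{dist}(\cdot,T)$.

Finally, $\max_{B_1}|D_t-D|$ is subanalytic in $t$ and tends to zero. By (S2) it is $O(t^\gamma)$ for some $\gamma\in(0,\sigma/2]$. Taking $t=\|u\|$ gives (2). □

Next we describe the extrapolation. Let a continuous function $\phi$, a linear subspace $V$, a radius $r>0$ and an integer $J\ge1$ be given. Fix a coordinate $i$ and put

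$$g(t)=\max_{u\in V\cap B_r}\big(tu^i-\phi(u)\big),\qquad t_l=2^{-l}r,\qquad s_l=\frac{g(t_l)-g(0)}{t_l},\quad l\ge0.$$

For a polynomial $P(\lambda)=\sum_jc_j\lambda^j$ and a sequence $s$, write

$$|P|=\sum_j2^j|c_j|,\qquad (Ps)_l=\sum_jc_js_{l+j}.$$

The product of polynomials acts on sequences by composition. Among the polynomials with $\deg P\le J$ and $P(1)=1$, choose one that minimizes

$$\Phi(P)=r^{1+\nu}|P|+\max_{0\le l<J}2^{-l}\big|(Ps)_l-(Ps)_{l+1}\big|.$$

This is a solvable linear program that involves only $s_0,\dots,s_{2J}$. Put $W^i=(Ps)_0$. Repeating the procedure for $i=1,\dots,n$ gives a vector $W=W(\phi,V,r,J)$.

**Lemma 4.2** *Let $\psi$ be continuous and subanalytic on $B_\delta$, with $\psi(0)=0$ and $\psi(u)\ge\mu\|u\|^2$ on $V\cap B_\delta$ for some $\mu>0$. For each $K>0$ there are $r_0,J_0,M>0$ with the following property. If $0<r\le r_0$, $J\ge J_0$, $h\in V\cap B_{r/2}$, $b\in\mathbb R$, and $\phi$ is continuous with*

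$$|\phi(u)-b-\psi(u-h)|\le Kr^{2+\nu}\qquad\forall u\in V\cap B_r,\tag{3}$$

*then $\|W(\phi,V,r,J)-h\|\le Mr^{1+\nu}$.*

*Proof* Fix $i$ and let $\chi(t)=\max_{u\in V\cap B_\delta}(tu^i-\psi(u))$ for $t\ge0$. Every maximizer satisfies $\mu\|u\|^2\le t\|u\|$, so it lies in $B_{t/\mu}$, and $0\le\chi(t)\le t^2/\mu$. By (S1) and (S2),

$$\frac{\chi(t)}t=\sum_{j=1}^Nb_jt^{p_j}+O(t^{1+\nu}),\qquad1\le p_j<1+\nu,\tag{4}$$

where the sum may be empty. Take $r_0\le\delta/2$ so small that (4) is valid for $0<t\le r_0$. Choose an integer $l_0\ge0$ with $2^{-l_0}\le\mu/2$.

Let $0\le t\le\mu r/2$. The set $(V\cap B_r)-h$ is contained in $V\cap B_\delta$ and contains all maximizers in the definition of $\chi(t)$. Hence (3) gives

$$|g(t)+b-th^i-\chi(t)|\le Kr^{2+\nu}.$$

Apply this with $t=t_l$ and $t=0$, and use (4). For $l\ge l_0$, the sequence $\sigma_l=s_l-h^i$ then has the form

$$\sigma_l=\sum_{j=1}^Nb_jr^{p_j}2^{-lp_j}+\xi_l,\qquad|\xi_l|\le K_12^lr^{1+\nu},$$

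where $K_1$ depends only on $\psi$, $V$, $\nu$ and $K$. Define

$$Q(\lambda)=\lambda^{l_0}\prod_{j=1}^N\frac{\lambda-2^{-p_j}}{1-2^{-p_j}}.$$

We have $Q(1)=1$. Moreover, $Q$ annihilates the sequences $2^{-lp_j}$ and has no terms of degree below $l_0$. Therefore, with $K_2=K_1|Q|$,

$$|(Q\sigma)_l|\le K_22^lr^{1+\nu}\qquad\forall l\ge0.\tag{5}$$

Let $J\ge\deg Q$. The differences in $\Phi$ are the same for $s$ and for $\sigma$. So the chosen polynomial $P$ satisfies

$$\Phi(P)\le\Phi(Q)\le(|Q|+3K_2)r^{1+\nu}.$$

Write $1=Q(\lambda)+(1-\lambda)R(\lambda)$, where $R(\lambda)=\sum_{l<J}R_l\lambda^l$ does not depend on $J$. Since $P(1)=1$,

$$W^i-h^i=(P\sigma)_0=(P(Q\sigma))_0+\sum_{l<J}R_l\big((P\sigma)_l-(P\sigma)_{l+1}\big).$$

By (5), the first term is at most $K_2r^{1+\nu}|P|$ in absolute value. The second is at most $|R|$ times the maximum that appears in $\Phi(P)$. Thus $|W^i-h^i|\le\max\{K_2,|R|\}\,\Phi(P)$. It remains to combine the $n$ coordinates. □

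The procedure does not require knowledge of $\mu$, $K$ or the exponents $p_j$.

## 5 Minimization Method

Put $q=2+\nu/2$. Besides the point $x_k$, the method stores an orthogonal projector $\Pi_k$. Choose $x_0$ and let $\Pi_0=0$. At iteration $k$, put $\phi=\phi_{x_k}$ and $\varepsilon=1/(k+2)$. Make the following *trial* for $\rho=1,\frac12,\frac14,\dots$, until one is accepted.

**Step 1.** Find

$$y\in\operatorname*{argmin}_{\|\Delta\|\le\rho}\big(\phi(\Delta)+\|\Delta\|^q\big),$$

and put

$$r=\|y\|,\qquad\tau=\varepsilon^2r,\qquad\Lambda=\{\Delta\in B_{3r}:\phi(\Delta)\le\phi(y)+r^q\}.$$

**Step 2.** Call a pair $(z,E)$, where $z\in\Lambda\cap B_{2r}$ and $E$ is an orthogonal projector, *flat* if

$$\big|\operatorname{dist}(z+u,\Lambda)-\|u-Eu\|\big|\le\varepsilon\tau\qquad\forall u\in B_\tau.\tag{6}$$

If $r=0$ or there is no flat pair, put $d=y$ and $\Pi=\Pi_k$, and go to Step 4. Otherwise choose a flat pair with the least $\|\Pi_kz\|$. Put $\Pi=\Pi_k$ if $\|\Pi_k-E\|\le1/4$ in the operator norm, and $\Pi=E$ otherwise.

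**Step 3.** Put $V=\ker\Pi$ and $w=z+W(\phi(z+\cdot),V,r,k+1)$. Let $d$ be a point nearest to $w$ in the set

$$D=\{\Delta\in\Lambda:\ \Delta-z\in V\cap B_{\varepsilon\tau}\}.$$

**Step 4.** Accept the trial if

$$f(x_k+d)\le f(x_k)+\tfrac12\phi(y).$$

In this case put $x_{k+1}=x_k+d$ and $\Pi_{k+1}=\Pi$.

All these minima exist by compactness; note that $z\in D$. If every trial is rejected, the method stops, and we regard the sequence as constant from then on.

In every trial $d\in\Lambda$ and $\phi(y)\le-r^q$. Marking the quantities of the accepted trial by the index $k$, we therefore have

$$f(x_{k+1})\le f(x_k)-\tfrac12r_k^q,\qquad\|x_{k+1}-x_k\|\le3r_k.\tag{7}$$

In particular, $\{x_k\}$ has a limit point if the set $\{x:f(x)\le f(x_0)\}$ is bounded.

**Theorem 5.1** *Let $x_*$ be a limit point of $\{x_k\}$, and let (C1) hold.*

*(a) The point $x_*$ is stationary.*

*(b) Suppose also that (C3) holds, and that either (C2) holds or $x_*$ is isolated in $S$. Then either $x_k=x_*$ for all large $k$, or $x_k\to x_*$ Q-superlinearly and the number of trials per iteration is bounded.*

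*(c) If (C2), (C3) and (C4) hold, then there is $M>0$ such that*

$$\|x_{k+1}-x_*\|\le M\|x_k-x_*\|^{1+\nu}\quad\text{for all large }k.$$

*For $\nu=1$ the convergence is thus Q-quadratic, whether or not $x_*$ is isolated in $S$.*

*Proof* By (7) and continuity, $f(x_k)\downarrow f_*$. Put $\kappa(r)=2r^{\nu/2}+18\omega(3r)$. For a trial at $x\in x_*+B_\delta$ with $3r\le\delta$, condition (C1) and the inclusion $d\in\Lambda$ give

$$f(x+d)-f(x)\le\phi_x(y)+\tfrac12\kappa(r)r^2.$$

Hence such a trial is accepted whenever

$$-\phi_x(y)\ge\kappa(r)r^2.\tag{8}$$

**(a)** Assume the contrary. Then there are $\mu>0$ and arbitrarily small $u\ne0$ with $f(x_*+u)-f_*<-8\mu\|u\|^2$. Fix such a $u$ and a trial radius $\bar\rho$ satisfying

$$\bar\rho/2<\|u\|\le\bar\rho,\qquad3\bar\rho\le\delta,\qquad\kappa(\bar\rho)\le\mu.$$

For $x$ near $x_*$, continuity of $f$ gives $f(x+u)-f(x)<-2\mu\bar\rho^2$. By (C1),

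$$\phi_x(u)+\|u\|^q\le-2\mu\bar\rho^2+\kappa(\bar\rho)\bar\rho^2\le-\mu\bar\rho^2.$$

So every trial at $x$ with $\rho\ge\bar\rho$ has $\phi_x(y)\le-\mu\bar\rho^2$. The trial with $\rho=\bar\rho$ satisfies (8), so the accepted radius is at least $\bar\rho$. Thus $f(x_{k+1})\le f(x_k)-\mu\bar\rho^2/2$ for infinitely many $k$. This contradicts $f(x_k)\downarrow f_*$.

**(b)** If $f(x_k)=f_*$ for some $k$, then by (7) the sequence is constant from this index on. So assume, here and in (c), that $f(x_k)>f_*$ for all $k$. Then the method does not stop, and $r_k\to0$ by (7).

Fix a trial radius $\bar\rho\le\delta/4$ as follows. Under (C2), require $L\bar\rho^{\nu/2}\le1/2$. In the isolated case, first decrease $\delta$ so that $\operatorname{dist}(x,S)=\|x-x_*\|$ on $x_*+B_\delta$, and require $\omega(\bar\rho)\le m/16$.

Let $x\notin S$ tend to $x_*$, and put $e=\operatorname{dist}(x,S)$. Consider any trial at $x$ with $\rho\ge\bar\rho$ and $r\le\bar\rho$. The estimates below are uniform over such trials. Comparing $y$ with the step from $x$ to a nearest point of $S$, we get

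$$f(x)-f_*+\phi_x(y)+r^q\le e^q+\omega(e)e^2.\tag{9}$$

Together with (C1) and (C3), this gives

$$m\operatorname{dist}(x+y,S)^2+r^q\le e^q+\omega(e)e^2+\omega(r)r^2.\tag{10}$$

Under (C2), inequality (10) implies

$$r^q(1-Lr^{\nu/2})\le e^q(1+Le^{\nu/2}).$$

Hence first $r\le2e$, and then $r\le(1+o(1))e$. Now (10) gives $\operatorname{dist}(x+y,S)=o(e)$, so $r\ge(1-o(1))e$.

In the isolated case, $\operatorname{dist}(x+y,S)\ge|r-e|$. Then (10) gives first $|r-e|\le r/4+o(e)$, and next $|r-e|=o(e)$.

In both cases

$$r=(1+o(1))e.\tag{11}$$

By (9) and (C3), $-\phi_x(y)\ge(m-o(1))e^2$. So (8) holds for $x$ near $x_*$, and the trial is accepted. Moreover, (9), (C1) and (C3) give

$$m\operatorname{dist}(x+\Delta,S)^2\le e^q+\omega(e)e^2+9\omega(3r)r^2\qquad\forall\Delta\in\Lambda.\tag{12}$$

The trial with $\rho=\bar\rho$ automatically has $r\le\bar\rho$. So, when $x_k$ is near $x_*$, the accepted radius is at least $\bar\rho$. Since $r_k\to0$, relations (11) and (12) apply to the accepted trial for large $k$.

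Put $e_k=\operatorname{dist}(x_k,S)$. We have shown that there is $\delta_1>0$ such that, for large $k$ with $\|x_k-x_*\|\le\delta_1$,

$$e_{k+1}\le e_k/2,\qquad\|x_{k+1}-x_k\|\le6e_k.$$

Start from a large index with $\|x_k-x_*\|\le\delta_1/13$. By induction all later iterates stay in $x_*+B_{\delta_1}$, and the steps are summable. Hence $x_k\to x_*$. Now (12) gives $e_{k+1}=o(e_k)$, and therefore

$$e_k\le\|x_k-x_*\|\le\sum_{j\ge k}3r_j=(3+o(1))e_k.\tag{13}$$

This proves Q-superlinear convergence. For large $k$ there are at most $1+\log_2(1/\bar\rho)$ trials.

**(c)** We consider the accepted trial for large $k$ and usually omit the index. Put $x=x_k$ and $h=x_*-x$. By (11) and (13), $\|h\|\le4r$.

Take $T$ and $\gamma$ from Lemma 4.1, with $\gamma\le\nu/4$. The radii $r_k$ decrease at least geometrically, while $\varepsilon\tau=r/(k+2)^3$. Consequently

$$r^{1+\gamma}=o(\varepsilon\tau).\tag{14}$$

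The rest of the proof has five parts.

*1. The set $\Lambda$ is close to $h+T$.* By (12) and (13),

$$\operatorname{dist}(x+\Delta,S)=O(r^{1+\gamma})\quad\forall\Delta\in\Lambda,\qquad\|d-h\|=\|x_{k+1}-x_*\|=O(r^{1+\gamma}).\tag{15}$$

Conversely, let $s\in S$ and $\|s-x\|\le3r$. Then $f(s)\le f_*\le f(x+y)$, so $\phi(s-x)-\phi(y)=O(r^{2+\nu})$ by (C2). Since $2+\nu>q$,

$$(S-x)\cap B_{3r}\subset\Lambda.\tag{16}$$

Let $z\in\Lambda\cap B_{2r}$ and $u\in B_\tau$. A point of $S$ nearest to $x+z+u$ lies within $2r+2\tau+o(r)\le3r$ of $x$. Thus (15), (16) and (2) give, uniformly in $z$ and $u$,

$$\operatorname{dist}(z+u,\Lambda)=\operatorname{dist}(z+u-h,T)+O(r^{1+\gamma}).\tag{17}$$

Also, by (2) and (11),

$$\operatorname{dist}(-h,T)=(1+o(1))r.\tag{18}$$

*2. Flat pairs exist.* By (S3) there is a finite set of regular points of $T$ such that every point of $T\cap B_6$ is within $1/2$ of it. Let $E_p$ be the orthogonal projector onto the tangent space at a point $p$ of this set. Since $T$ is a $C^2$ manifold near $p$,

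$$\operatorname{dist}(p+u,T)=\|u-E_pu\|+O(\|u\|^2).$$

By (18) and $\|h\|\le4r$, one of these points satisfies $\|h+rp\|\le(3/2+o(1))r$. By (2) and (16), there is $z\in\Lambda\cap B_{2r}$ with $z=h+rp+O(r^{1+\gamma})$. For $u\in B_\tau$, formula (17) then gives

$$\operatorname{dist}(z+u,\Lambda)=\|u-E_pu\|+O(\tau^2/r+r^{1+\gamma}).$$

Here $\tau^2/r=\varepsilon^2\tau$, so the error is $o(\varepsilon\tau)$ by (14). Hence $(z,E_p)$ is flat, and Step 3 is performed for all large $k$.

*3. The cone $T$ is a linear subspace, and $\Pi_k$ becomes constant.* Let $(z,E_k)$ be the chosen pair. Since $d\in D$, relations (14) and (15) give $\|z-h\|\le(1+o(1))\varepsilon\tau$. By (6) and (17),

$$\big|\operatorname{dist}(u,T)-\|u-E_ku\|\big|\le3\varepsilon\tau\qquad\forall u\in B_\tau.$$

Both terms on the left are positively homogeneous. So their difference is at most $3\|u\|/(k+2)$ for every $u$. Any cluster point $E_*$ of the projectors $E_k$ therefore satisfies $\operatorname{dist}(u,T)=\|u-E_*u\|$ for all $u$. Thus $T$ is the range of $E_*$, and $E_k\to E_*$.

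Once $\|E_k-E_*\|\le1/8$ holds for all remaining indices, Step 2 changes the stored projector at most once more. Hence $\Pi_k=\Pi$ for all large $k$, and $\|\Pi-E_*\|\le1/4$. It follows that $\Pi$ and $E_*$ have the same rank and that, with $V=\ker\Pi$,

$$\|\Pi v\|\ge\tfrac34\|v\|\quad\forall v\in T,\qquad\operatorname{dist}(u,T)\ge\tfrac34\|u\|\quad\forall u\in V.\tag{19}$$

In particular, $\Pi$ maps $T$ onto the range of $\Pi$.

*4. The iterates eventually lie in $x_*+V$.* Formula (17) with $u=0$ shows that every $z'\in\Lambda\cap B_{2r}$ satisfies $\operatorname{dist}(z'-h,T)=O(r^{1+\gamma})$. Since $T$ is a subspace, (14) and (17) imply that $(z',E_*)$ is flat for every such $z'$.

Put $c_k=\Pi(x_k-x_*)$. Choose $v\in T$ with $\Pi v=c_k$, so that $\|v\|\le\frac43\|c_k\|$. By (2) there is $s\in S$ with

$$\|s-x_*-v\|=O(\|c_k\|^{1+\gamma}).$$

The vector $x-x_*-v$ belongs to $V$. By (18) and (19), its norm is at most $(4/3+o(1))r$. Hence $z'=s-x$ lies in $B_{2r}$, and it lies in $\Lambda$ by (16). Furthermore,

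$$\|\Pi z'\|=\|\Pi(s-x_*-v)\|\le\tfrac12\|c_k\|.$$

The choice made in Step 2 gives $\|\Pi z\|\le\frac12\|c_k\|$. Since $d-z\in V$, we have $c_{k+1}=c_k+\Pi z$. Therefore

$$\|c_{k+1}\|\ge\tfrac12\|c_k\|\quad\text{for all large }k.$$

On the other hand, $\|c_k\|\le\|x_k-x_*\|$, which by (b) tends to zero faster than every geometric progression. Consequently $c_k=0$ for all large $k$. This means that $h\in V$ and $z\in V$.

*5. The estimate.* By (17) with $u=0$ and by (19), $\|h-z\|=O(r^{1+\gamma})$. Together with (14) and (16), this shows that $h\in D$ and $h-z\in V\cap B_{r/2}$.

By (C3), (C4), (2) and (19), we have $\psi(u)\ge\frac m4\|u\|^2$ for all small $u\in V$. By (C2) and (C4),

$$\phi(z+u)=f_*-f(x)+\psi\big(u-(h-z)\big)+O(r^{2+\nu})\qquad\forall u\in V\cap B_r.$$

Neither $V$ nor $\psi$ depends on $k$. So Lemma 4.2 applies for all large $k$ and gives $\|w-h\|=O(r^{1+\nu})$. Since $d$ is a point of $D$ nearest to $w$, and $h\in D$,

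$$\|x_{k+1}-x_*\|=\|d-h\|\le2\|w-h\|=O(r^{1+\nu}).$$

Finally, $r\le2\|x_k-x_*\|$ by (11). □

In the setting of [3] the method can be simplified.

**Corollary 5.1** *Let each coexhauster consist of one finite set with positive definite matrices. For $r>0$, replace Step 2 by the assignment $z=y$, $\Pi=0$. Then all auxiliary problems are convex. Let (C1) hold at a limit point $x_*$. Then the origin minimizes $\phi_{x_*}$. Unless $x_k=x_*$ for all large $k$, the sequence converges to $x_*$ Q-superlinearly, and the first trial is accepted for all large $k$. If (C2) holds, the Q-order is at least $1+\nu$.*

*Proof* Each $\phi_x$ is strongly convex, so the auxiliary problems are convex. The proofs of (a) and (b) use only the inclusion $d\in\Lambda$ and remain valid. By (a) and Theorem 3.1, the origin minimizes $\phi_{x_*}$. Strong convexity and (C1) then give (C3), with $x_*$ isolated in $S$. So (b) applies.

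For large $k$, the trial with radius $\bar\rho$ has $r<\bar\rho$ by (11). Its vector $y$ is therefore the unique global minimizer of $\phi+\|\cdot\|^q$. The first trial has the same $y$ and is accepted.

Under (C2), condition (C4) holds with the semialgebraic function $\psi=\phi_{x_*}$. Parts 1 and 5 of the proof of (c) now apply with $T=\{0\}$ and $V=\mathbb R^n$. □

*Remark 5.1* Under the assumptions of (b), relations (11) and (13) show that $r_k$ is comparable with $\|x_k-x_*\|$. It can therefore serve as a stopping criterion.

*Example 5.1* We show that the method of [3] does not attain the order in Corollary 5.1. Let $f(x)=\|x\|^2$ on $\mathbb R^2$ and $\beta(x)=\min\{\|x\|^{3/2},\|x\|/6\}$. Let $p(x)$ be the vector of length $\beta(x)$ whose direction is that of $x$ rotated by $\pi/2$, with $p(0)=0$. Define

$$\phi_x(\Delta)=\max\Big\{\|x+\Delta\|^2,\ \tfrac12\|x+\Delta-p(x)\|^2+\beta(x)^2\Big\}-\|x\|^2.$$

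The corresponding coexhauster is Hausdorff continuous and consists of one two-element set, with matrices $2I$ and $I$.

The second term in the maximum exceeds the first by $2\beta^2-\frac12\|x+\Delta+p\|^2$. This number is positive only if $\|x+\Delta\|<3\beta\le\|x\|/2$, and then $\|\Delta\|>\|x\|/2$. Thus $|o_x(\Delta)|\le16\|\Delta\|^3$. So all assumptions of [3, Theorem 4.1] hold, and so does (C2) with $\nu=1$.

The unique minimizer of $\phi_x$ is $p(x)-x$. The exact line search returns the point nearest to the origin on the line through $x$ and $p(x)$. For $0<\|x_k\|\le1/36$ this gives

$$\|x_{k+1}\|=\frac{\|x_k\|^{3/2}}{\sqrt{1+\|x_k\|}}.$$

The order is exactly 3/2, whereas Corollary 5.1 gives quadratic convergence with the same coexhauster.

*Example 5.2* The loss of order also occurs for Taylor approximations of polynomial data. For an integer $j\ge3$, let

$$f(x)=\max_{0\le s\le1}\Big(\tfrac12x^2-s^jx-\tfrac12s^{2j}+sx^3\Big),\qquad x\in\mathbb R.$$

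Here $f(0)=0$ and $f(x)\ge x^2/2$, and the pieces are strongly convex near zero. At a small $x>0$, the unit-step Newton iteration of [4] minimizes the convex function

$$z\mapsto\max_{0\le s\le1}\Big(\tfrac12z^2-s^jz-\tfrac12s^{2j}+s(x^3-3x^2z+3xz^2)\Big).$$

Put $\lambda=x^{3j/(2j-1)}$, $z=\lambda\zeta$ and $s=\lambda^{1/j}\sigma$, and divide by $\lambda^2$. As $x\downarrow0$, the resulting functions converge locally uniformly to

$$N(\zeta)=\max_{\sigma\ge0}\Big(\tfrac12\zeta^2-\sigma^j\zeta-\tfrac12\sigma^{2j}+\sigma\Big).$$

The function $N$ is strongly convex. At $\zeta=0$ the maximizer $\sigma_0$ is unique and positive, so $N'(0)=-\sigma_0^j<0$. Hence the minimizer $\zeta_0$ of $N$ is positive. By convexity the minimizers converge, and

$$x_{k+1}=(\zeta_0+o(1))\,x_k^{3j/(2j-1)}.$$

This order is less than 2 and tends to 3/2 as $j\to\infty$. Conditions (C2)–(C4) hold at zero with $\nu=1$, so the method of this section converges quadratically for every $j$.

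*Example 5.3* Let $g\in C^\infty(\mathbb R)$ vanish exactly on the Cantor set, and let

$$f(\xi,\eta)=\min\{\eta^2,\ (\eta-g(\xi))^2\}.$$

The set $S$ of global minimum points is the union of the horizontal axis and the graph of $g$. It is neither a manifold nor a subanalytic set. Clearly $f\ge\operatorname{dist}(\cdot,S)^2$, and $f$ belongs to the second class described in Sect. 2. Theorem 5.1(c) therefore applies with $\nu=1$ at every point of $S$.

## 6 Conclusions

The proposed method applies to arbitrary bounded second-order coexhausters, and a uniform remainder suffices for stationarity of its limit points. Under (C2)–(C4) it has order at least $1+\nu$, the classical order of Newton's method for a smooth function with a $\nu$-Hölder Hessian at a nondegenerate minimum. Here the function may be nonsmooth and nonconvex, and the set of minimum points may be singular.

The result has limitations. The exponent $\nu$ is an input of the method. The constant $M$, and the index from which the rate holds, depend on the problem and on the run. A trial at iteration $k$ requires $O(n(k+1))$ auxiliary minimizations of the approximation. In the setting of Corollary 5.1 these are convex problems. In general they, and the search for flat pairs, are global nonconvex problems, for which we do not claim an efficient algorithm.
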